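# The Price of Tree Partitioning in Planar Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line failures can be localized when the balancing areas of a power network are connected in a tree. Creating this structure requires switching off lines, which redistributes power over the whole network. We determine the worst-case size of this redistribution, up to a constant factor, for planar networks under the DC power flow model. Given a dispatch, bus weights and an integer $k\ge2$, we construct in polynomial time a switching action that leaves a tree of $O(\Delta k)$ areas, each of which is a single bus or has at most a $1/k$ share of the weight. No line flow changes by more than $34\tau\lceil\log_2 2k\rceil$. Here $\Delta$ is the maximum degree and $\tau$ is the largest total line flow into or out of one bus before switching. Beyond $\tau$, the bound depends neither on the number of buses nor on the susceptances. It needs no redispatch and extends to lossless monotone flow laws. We show that the logarithm is necessary, and that no size-independent bound is possible if the partition is fixed before the dispatch is known. We also prove that every acyclic flow in a planar network with $n$ buses can be moved onto a spanning tree with line flows $O(\tau\log n)$, which is again optimal in order.

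## I. Introduction

A line failure in a meshed transmission network can overload lines far from where it occurs. Liang, Guo, Zocca, Low and Wierman [1] showed how to prevent this. If the balancing areas are joined in a tree and frequency is regulated by the *Unified Controller* (UC), then every failure that leaves the controller's constraints feasible is absorbed by the areas it touches; see also [2], [3]. Real interconnections are not trees, so their strategy begins with a planning phase in which lines are switched off. The power on these lines must go elsewhere, and the lost transfer capacity is one of the main objections to the approach [4].

The elementary estimate of this cost is the sum of the flows on the opened lines. It grows with the network: a balanced cut of an $n$-bus square grid contains $\Omega(\sqrt n)$ lines, and all but one must be opened. It has therefore been unclear whether tree partitioning can scale to large systems.

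**Contributions of this paper:** *We prove that in a planar network, when the areas are chosen for the given dispatch, the worst-case flow change needed to form a tree of areas of relative size $1/k$ is of order $\tau\log k$, however large the network is.* Here $\tau$ is the throughput of the busiest bus. To the best of our knowledge, this is the first guarantee for tree partitioning that is independent of network size.

Section II sets up the model. In Section III we show that the effect of a switching action is controlled by the range of the *running signed sum* of the flows along the cut. Section IV states the main theorems and their consequences for failure localization, controlled islanding and radial reconfiguration. The key step is in Section V: any face of a plane network can be reached by a cut that does not meet itself and whose running sum never exceeds $3\tau/2$ in absolute value. Section VI assembles such cuts into balancing areas. Section VII gives a matching lower bound and shows that partitions fixed in advance can cost order $\tau\sqrt n$.

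The guarantee is a scaling law. Its constant is not optimized and is too large to certify a heavily loaded grid by itself, and it is measured against the busiest bus rather than the rating of each line. Non-planar networks are covered only with an extra term for the lines removed to make them planar.

Tree partitions have been computed by clustering and mixed-integer programming [5]–[7]. These methods optimize a given instance but give no a priori bound on the resulting congestion. For islanding, Soltan, Yannakakis and Zussman [8] proved that 2- and 3-connected graphs split into two large connected parts with nearly balanced injections, without constraining line flows. The closest result on radial routing is the confluent flow theorem of Chen et al. [9], which moves a flow onto a forest at a logarithmic cost in node congestion. It holds in all graphs, but it lets the amount received by each sink change, whereas here every injection and withdrawal is prescribed. Spanning tree congestion [10], [11] asks for one tree that serves all demands, and is of order $\sqrt n$ on square grids.

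Two of our tools adapt known ideas. The description of outages by cycle flows on the dual graph, with a maximum principle for a single outage, appears in Ronellenfitsch et al. [12]. Our separator lemma is a variant of the path separators of Lipton and Tarjan [13] and Thorup [14], for paths that need not form a tree.

## II. A Model of Line Switching

### A. Power Flows

The network is a connected graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n\ge2$ buses, maximum degree $\Delta$ and incidence matrix $C$. Lines are oriented arbitrarily. Parallel lines are allowed and self-loops are not. For a set $U$ of buses, $\delta(U)$ is the set of lines with exactly one end in $U$.

A *dispatch* is a vector $p$ of injections with zero sum. Its *power flow* is the vector $f$ satisfying
$$
Cf=p,\qquad f_e=\phi_e(\theta_i-\theta_j)\quad\text{for } e=(i,j)\in\mathcal E \tag{1}
$$
for some angles $\theta\in\mathbb R^n$. Each $\phi_e$ is an increasing bijection of $\mathbb R$ with $\phi_e(0)=0$. The DC model is the case $\phi_e(x)=B_ex$ with $B_e>0$. The power flow exists and is unique, because (1) is the optimality condition for minimizing the strictly convex, coercive function $\sum_e\int_0^{f_e}\phi_e^{-1}$ subject to $Cf=p$.

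**Definition 1.** A vector $f\in\mathbb R^{\mathcal E}$ is ***acyclic*** if no cycle carries strictly positive flow on all its lines in the direction of traversal. Its ***throughput*** $\tau$ is the smallest number such that, at every bus, the flows entering on lines total at most $\tau$ and the flows leaving on lines total at most $\tau$.

Thus $\|f\|_\infty\le\tau\le\Delta\|f\|_\infty$. Every power flow is acyclic, since it runs from higher to lower angles. We will use the following standard estimate.

**Lemma 2.** *The power flows $f,f'$ of two dispatches $p,p'$ on the same network satisfy $\|f-f'\|_\infty\le\frac12\|p-p'\|_1$.*

*Proof.* By monotonicity, $f-f'$ runs from higher to lower values of $\theta-\theta'$, so it is acyclic. It therefore decomposes into path flows from buses with $p_j>p_j'$ to buses with $p_j<p_j'$. Their total value is $\frac12\|p-p'\|_1$. ∎

### B. Tree Partitions

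A *bridge* is a line whose removal disconnects the network. The *bridge-blocks*, or *blocks* for short, are the components left after deleting all bridges. We measure areas by weights $w_j\ge0$ with total $1$, such as each bus's share of the load. A block or area is *nontrivial* if it has more than one bus.

**Definition 3.** A ***switching set*** is a set $\mathcal S\subseteq\mathcal E$ such that $\mathcal G-\mathcal S$ is connected. A ***tree partition*** of $\mathcal G-\mathcal S$ consists of the components, called *areas*, left after deleting some of its bridges, called *tie-lines*. It is ***$k$-balanced*** if every nontrivial area has weight at most $1/k$.

Let $f^{\mathcal S}$ be the power flow of the same dispatch on $\mathcal G-\mathcal S$, extended by zero on $\mathcal S$. The *price* of $\mathcal S$ is $\|f^{\mathcal S}-f\|_\infty$. The restriction of $f$ to $\mathcal G-\mathcal S$ is the power flow of a dispatch within $\ell_1$-distance $2\sum_{e\in\mathcal S}|f_e|$ of $p$. Lemma 2 therefore gives
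$$
\|f^{\mathcal S}-f\|_\infty\le\sum_{e\in\mathcal S}|f_e|. \tag{2}
$$
The right-hand side is the *power flow disruption* minimized in [6], [7].

## III. The Dual Graph and Cut Trees

This section replaces (2) by a bound that captures cancellation. We assume that $\mathcal G$ is drawn in the plane without crossings.

### A. Dual Paths and Their Flux

Each line $e$ has a left face $\mathrm L(e)$ and a right face $\mathrm R(e)$. The dual graph has the faces as vertices and one edge across each line. We identify dual edges with lines and use three standard facts about connected plane graphs [15].

- **D1:** $Cg=0$ if and only if $g_e=h_{\mathrm L(e)}-h_{\mathrm R(e)}$ for some function $h$ on the faces.
- **D2:** A set of lines has the form $\delta(U)$ if and only if it has even degree at every vertex of the dual graph.
- **D3:** A line is a bridge if and only if it has the same face on both sides. Deleting any other line merges its two faces.

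A *step* across $e$ has *flux* $f_e$ if it goes from left to right, and $-f_e$ otherwise. The flux of a dual walk is the sum over its steps. A clockwise step around a bus has flux equal to the signed flow leaving the bus on the line crossed. This gives the only property of $\tau$ that the construction needs.

- **T:** Any steps across distinct lines at one bus, all in the same rotational direction, have total flux in $[-\tau,\tau]$.

### B. A Maximum Principle for Switching

**Definition 4.** A ***cut tree*** is a tree $T$ in the dual graph that contains the outer face $o$. Its ***potential*** $\psi(F)$ at a face $F$ of $T$ is the flux of the path in $T$ from $o$ to $F$. Faces outside $T$ are ***intact***.

Let $\mathcal S(T)$ be the set of lines crossed by $T$. By D2 it contains no nonempty cut, so it is a switching set. By D3, the faces of $\mathcal G-\mathcal S(T)$ are the intact faces and one *merged face*. A line still in service is a bridge exactly when both of its original faces lie in $T$.

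**Proposition 5.** *For every cut tree $T$ of a plane network,*
$$
\|f^{\mathcal S(T)}-f\|_\infty\le\max_T\psi-\min_T\psi .
$$

*Proof.* The difference $g=f^{\mathcal S(T)}-f$ satisfies $Cg=0$. By D1, $g_e=h_{\mathrm L(e)}-h_{\mathrm R(e)}$, and we may take $h_o=0$. On $\mathcal S(T)$ we have $g_e=-f_e$, so $h=\psi$ on $T$. It suffices to show that $h$ attains its extremes on $T$.

Suppose that $\max h>\max_T\psi$. Since the dual graph is connected, some face $F$ that maximizes $h$ has a neighbor with a strictly smaller value. The face $F$ is intact, so all lines on its boundary remain in service. Walk around this boundary with $F$ on the left. On each line, the flow in the walking direction has changed by $h_F-h_{F'}\ge0$, where $F'$ is the face on the right. At least one of these changes is positive.

The flow laws are strictly increasing, so the sum of the angle drops along the walk has strictly increased. This is impossible, since the sum is zero both before and after switching. The minimum is treated in the same way. ∎

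Proposition 5 is a certificate that can be evaluated for any proposed cut tree without solving a power flow. A cut may cross arbitrarily many loaded lines, provided that their flows cancel as the cut advances.

## IV. Proposed Switching Strategy: Summary

The strategy grows one cut tree in two phases. The first makes all blocks light, and the second arranges them into a small number of light areas. Each phase has $O(\log k)$ rounds, and each round increases $\max|\psi|$ by $O(\tau)$. Some of the opened lines may lie inside areas.

### A. Guarantees on Line Flows

**Theorem 6.** *Let $\mathcal G$ be planar and let $f$ be a power flow with throughput $\tau$. For any weights $w$ and any integer $k\ge2$, there are a switching set $\mathcal S$ and a $k$-balanced tree partition of $\mathcal G-\mathcal S$ with at most $8(\Delta+1)k$ areas such that*
$$
\|f^{\mathcal S}-f\|_\infty\le 34\,\tau\,\lceil\log_2 2k\rceil. \tag{3}
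$$
*The lines can be opened one at a time so that the steady-state flow satisfies this bound after every opening. Given $f$, the lines, their order and the partition can be computed in polynomial time.*

Continuing the first phase until no cycle remains gives a statement that involves no flow law.

**Theorem 7.** *Let $\mathcal G$ be planar and let $f$ be any acyclic flow with throughput $\tau$. One can find in polynomial time a spanning tree such that the unique flow $f'$ supported on it with $Cf'=Cf$ satisfies*
$$
\|f'-f\|_\infty\le17\,\tau\log_2n .
$$

Theorem 7 gives a $(1+17\Delta\log_2n)$-approximation for choosing the radial configuration of a planar network that minimizes the largest line flow, with any number of generators and loads. Indeed, minimize $\|f\|_\infty$ subject to $Cf=p$ by linear programming, cancel directed cycles, and apply the theorem.

### B. Guaranteed Localization and Islanding

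We recall the localization theorem of [1, Prop. 5] and [2, Thm. IV.1]. Consider the DC model, with UC operating over tree-connected areas and strictly convex costs minimized at zero adjustment. A failure is *non-critical* if the UC optimization remains feasible. At the equilibrium reached after such a failure, no line is overloaded, and injections are unchanged in every area that contains no endpoint of a failed line. Combining this with Theorem 6 gives the following.

**Corollary 8.** *Consider a planar DC network in which all $w_j\le1/k$ and every line has spare capacity at least $34\tau\lceil\log_22k\rceil$ in both directions. It can be tree-partitioned, without overload or redispatch, so that under UC any non-critical failure of $q$ lines changes equilibrium injections only in areas of total weight at most $2q/k$.*

The same areas can serve as islands.

**Corollary 9.** *Under the assumptions of Theorem 6, the network can be split into at most $8(\Delta+1)k$ self-balanced islands, each a single bus or of weight at most $1/k$. Both the total load shed and the change in each line flow are $O(\Delta\tau k\log k)$, independently of $n$.*

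*Proof.* After applying Theorem 6, the absolute flows on the tie-lines sum to some $\Sigma=O(\Delta\tau k\log k)$. Open the tie-lines. In each importing area shed load equal to its net import, and in each exporting area curtail generation equal to its net export. The total load shed is at most $\Sigma$. Within an island, counting the former tie-line flows as injections, the dispatch has changed by at most $2\Sigma$ in $\ell_1$-norm. By Lemma 2, its flows change by at most a further $\Sigma$. ∎

### C. Line Crossings and Nonlinear Flows

**Corollary 10.** *Let $\mathcal G$ be any network, and let $X$ be a set of lines such that $\mathcal G-X$ is connected and planar. Then there is a switching set with a tree partition as in Theorem 6 and price at most $34\tau\lceil\log_22k\rceil+\sum_{e\in X}|f_e|$.*

*Proof.* The restriction of $f$ to $\mathcal G-X$ has throughput at most $\tau$. It is the power flow of a dispatch $p'$ with $\|p-p'\|_1\le2\sum_{e\in X}|f_e|$. Open $X$, apply Theorem 6 to $p'$, and return to $p$ using Lemma 2. ∎

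Theorem 6 also applies to the lossless AC law $f_e=B_e\sin(\theta_i-\theta_j)$ with fixed voltage magnitudes, under two conditions. The initial angles must be real numbers with $|\theta_i-\theta_j|<\pi/2$ on every line, and $B_e-|f_e|$ must exceed the bound in (3) for all $e$. To see this, extend the sine from $[-\pi/2,\pi/2]$ to an increasing bijection of $\mathbb R$. By (3), the new solution stays in the range where the two laws agree.

## V. Finding Cuts with Bounded Flux

### A. Reaching Every Face

**Proposition 11.** *Let $H$ be a connected plane graph carrying an acyclic flow with throughput at most $\tau$, and let $o$ be any face. Every face can be reached from $o$ by a simple dual path all of whose initial segments have flux in $[-3\tau/2,\,3\tau/2]$. These paths can be found in polynomial time.*

A greedy search that keeps the flux in a fixed interval can get stuck, because one route to a new face may overshoot while another undershoots. The idea is to keep both routes. Extending them along the same steps preserves the gap between their fluxes, so neither can drift away before the other re-enters the interval.

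*Proof.* Let $I=[-\tau/2,\tau/2]$. Call a simple dual path from $o$ *good* if all its initial segments have flux at most $3\tau/2$ in absolute value. We grow a set $W$ of faces, starting from $\{o\}$ with the empty path. For each face of $W$ we store a certificate of one of two types, whose paths end at that face and visit only faces of $W$:

- a *single* certificate is a good path with flux in $I$;
- a *double* certificate is a pair of good paths with fluxes $x<-\tau/2$ and $y>\tau/2$, where $y-x\le2\tau$.

We will use the following observation. If
$$
x\le\tau/2,\qquad y\ge-\tau/2,\qquad y-x\le2\tau, \tag{4}
$$
then either one of $x,y$ lies in $I$, or
$$
-3\tau/2\le x<-\tau/2\quad\text{and}\quad\tau/2<y\le3\tau/2 .
$$
Suppose that $W$ does not contain every face. We show how to enlarge it.

*Case 1: a face with a double certificate has a neighbor $F\notin W$.* Extend both paths to $F$ by the same step. They remain simple. The step has flux at most $\tau$ in absolute value, so the new fluxes satisfy (4). If one of them lies in $I$, that path is a single certificate for $F$. Otherwise the two paths form a double certificate. Add $F$ to $W$.

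*Case 2: a single certificate extends by one step to a face $F\notin W$, with resulting flux in $I$.* Add $F$ with this certificate.

*Case 3: neither case applies.* Call a line a *frontier line* if exactly one of its faces is in $W$, and direct it so that this face is on its left. That face has a single certificate, and extending it across the line gives a flux outside $I$. Call the line *high* if this flux is above $I$ and *low* if it is below. In the chosen direction, high lines carry strictly positive flow and low lines strictly negative flow.

Let $e$ be a frontier line directed into a bus $v$. Step out of $W$ across $e$, and keep rotating around $v$ until first re-entering $W$, across a line $e'$. Then $e'$ is a frontier line directed out of $v$. Call it the *successor* of $e$. Following successors eventually produces a closed directed walk. Since the flow is acyclic, the lines of this walk are neither all high nor all low. Hence some high line has a low successor.

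This gives a dual walk $F_0,F_1,\dots,F_q,F_{q+1}$ that crosses distinct lines at one bus, all in the same rotational direction. The faces $F_0$ and $F_{q+1}$ have single certificates, with fluxes $z,z'\in I$, and $F_1,\dots,F_q$ are outside $W$. The first line crossed is high and the last is low. After erasing loops among the intermediate faces, we may assume that $F_1,\dots,F_q$ are distinct. Property T still applies to the remaining steps.

For $1\le i\le q$, extend the certificate of $F_0$ forward to $F_i$, and let $y_i$ be its flux. Extend the certificate of $F_{q+1}$ backward to $F_i$, and let $x_i$ be its flux. Both paths are simple. They are good because $|y_i-z|\le\tau$ and $|x_i-z'|\le\tau$ for every $i$. Since $y_1>\tau/2$ and $x_q<-\tau/2$, property T also gives
$$
y_i\ge y_1-\tau>-\tau/2,\qquad x_i\le x_q+\tau<\tau/2 .
$$
Finally, $y_i-x_i$ equals $z-z'$ plus the flux of the whole walk, so it is at most $2\tau$. Thus $(x_i,y_i)$ satisfies (4), and each $F_i$ has a certificate whose paths lie in $W\cup\{F_1,\dots,F_q\}$. Add all these faces at once.

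Each case adds a face and takes polynomial time, which proves the result. ∎

### B. Separating with Three Paths

The paths of Proposition 11 may cross each other many times. The next lemma shows that they nevertheless contain a balanced separator.

**Lemma 12.** *Let $H$ be a connected plane graph with at least two buses and nonnegative bus weights $\mu$ of total $M$. For each face $F$, let $\gamma_F$ be the set of lines crossed by a simple dual path from a fixed face $o$ to $F$. Then there are a bus $v$ and faces $F,F',F''$ at $v$, not necessarily distinct, such that after deleting*
$$
Z=\gamma_F\cup\gamma_{F'}\cup\gamma_{F''}\cup\delta(\{v\}),
$$
*every component other than $\{v\}$ has weight at most $M/2$.*

*Proof.* Let $V$ be the set of buses of $H$, and write $+$ for symmetric difference, so that $\delta(U+U')=\delta(U)+\delta(U')$. By D2, for each line $e$ there is a set $U_e\subseteq V$ with
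$$
\delta(U_e)=\gamma_{\mathrm L(e)}+\{e\}+\gamma_{\mathrm R(e)} .
$$
Passing to the complement if necessary, we may assume $\mu(U_e)\le M/2$.

For a bus $v$, list its lines as $e_1,\dots,e_d$ in rotational order. Let $e_t$ lie between the faces $F_{t-1}$ and $F_t$, where $F_d=F_0$. Put $A_0=\emptyset$ and $A_t=U_{e_1}+\dots+U_{e_t}$. Then
$$
\delta(A_t)=\gamma_{F_0}+\{e_1,\dots,e_t\}+\gamma_{F_t}. \tag{5}
$$
In particular $\delta(A_d)=\delta(\{v\})$. Since $H$ is connected, $A_d$ is either $\{v\}$ or $V\setminus\{v\}$. The first alternative cannot hold at every bus: summing over $v$ would give $V=\emptyset$, because each $U_e$ appears twice. Fix a bus $v$ with $A_d=V\setminus\{v\}$.

If $\mu(A_d)\le M/2$, any three faces at $v$ will do. Otherwise let $t$ be the first index with $\mu(A_t)>M/2$, and choose $F_0,F_{t-1},F_t$. The sets $A_{t-1}$, $U_{e_t}$ and $V\setminus A_t$ cover $V$, and each has weight at most $M/2$. By (5) and the definition of $U_{e_t}$, their cuts are contained in $Z$. Every component of $H-Z$ therefore lies in one of them. ∎

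## VI. Forming the Balancing Areas

We now prove Theorems 6 and 7. We may assume that $\mathcal G$ has no bridge. To arrange this, replace each bridge by two parallel copies, each with half the flow and the law $\phi_e/2$. This preserves planarity, acyclicity and throughput, and each bus still has at most $\Delta$ neighbors, which is the only way $\Delta$ is used below.

A switching set of the new network leaves at least one copy of each bridge in service. The total flow on the copies is fixed by the dispatch, so restoring the original bridge changes no other flow. It also preserves tree partitions.

### A. Splitting a Block

Fix a cut tree $T$. The boundary of an intact face is connected and contains no bridge of $\mathcal G-\mathcal S(T)$, so it lies in a single block. We say that the face *belongs* to that block.

Regard a nontrivial block $H$ as a plane graph. The intact faces that belong to $H$ are faces of $H$. Any other face of $H$ borders a line of $H$ on a side that is not intact, and so contains the merged face. There is therefore exactly one other face, which we denote by $o_H$.

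**Lemma 13.** *Let $T$ be a cut tree with $|\psi|\le\Psi$. Let $H$ be a nontrivial block of $\mathcal G-\mathcal S(T)$ with nonnegative bus weights $\mu$. There are a bus $v$ of $H$, a set $Z$ of lines of $H$, and an extension of $T$ by faces belonging to $H$ such that:*

1. *every newly opened line is in $Z$, and every line of $Z$ is either opened or becomes a bridge;*
2. *$Z$ contains all lines of $H$ at $v$, and at most three other lines of the boundary of $o_H$;*
3. *every component of $H-Z$ other than $\{v\}$ has weight at most $\mu(H)/2$;*
4. *$|\psi|\le\Psi+\frac{17}{2}\tau$ on the extended tree.*

*Such extensions can be made in any number of different blocks at once, with the same bound on $\psi$.*

*Proof.* The restriction of the *original* flow $f$ to $H$ is acyclic and has throughput at most $\tau$. Apply Proposition 11 to $H$ with root $o_H$, and then apply Lemma 12 to obtain $v$, three paths and $Z$. This gives item 3. Each nonempty path leaves $o_H$ in its first step and never returns, which gives item 2. In the dual of $\mathcal G$, such a path starts at a face of $T$ and continues through faces belonging to $H$.

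Follow the three paths in turn. Whenever a step enters a face not yet in the tree, add that face and that step. Faces added by the first path have $|\psi|\le\Psi+3\tau/2$. A face added by a later path is joined, by a segment of that path, to a face that was in the tree before the path was processed. Every segment has flux at most $3\tau$ in absolute value. After all three paths we therefore have $|\psi|\le\Psi+15\tau/2$.

At least one face of $\mathcal G$ at $v$ is now in the tree. Indeed, the first path ends either at an added face at $v$ or at $o_H$, and in the latter case a line at $v$ borders a face of $T$. Starting from such a face, go once around $v$ and add faces by the same rule. All intact faces at $v$ belong to $H$. Each added face is joined to a previously present face by steps of this rotation, so by property T the bound grows by at most $\tau$. This gives item 4.

Every added step crosses a line of $Z$, and both faces of every line of $Z$ are now in the tree. This gives item 1. The construction uses only faces of the original tree and faces belonging to $H$, so extensions in different blocks do not interact. ∎

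All cuts are chosen using the original flow, never the redistributed one. This is why the costs of successive rounds add rather than multiply.

### B. First Phase: Making the Blocks Light

Start from $T=\{o\}$. In each round, apply Lemma 13 to every nontrivial block, with $\mu=w$. By item 1, each new block inside $H$ lies in a component of $H-Z$. After $r$ rounds,
$$
w(H)\le2^{-r}\ \text{ for every nontrivial block } H,\qquad |\psi|\le\tfrac{17}{2}\tau r. \tag{6}
$$

*Proof of Theorem 7.* Take $w_j=1/n$ and $r=\lfloor\log_2n\rfloor$. By (6), a nontrivial block would have fewer than two buses. The remaining lines therefore form a spanning tree, and no face is intact. By D1, $f'_e-f_e=h_{\mathrm L(e)}-h_{\mathrm R(e)}$ with $h_o=0$. Since $f'$ vanishes on $\mathcal S(T)$, we have $h=\psi$ on all faces. Hence $\|f'-f\|_\infty\le17\tau r$. ∎

### C. Second Phase: Making Few Areas

Light blocks do not yet give a small number of light areas, because many tiny blocks may hang from one central block. The second phase divides such a block according to the weight hanging from it.

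*Proof of Theorem 6.* Put $r=\lceil\log_22k\rceil$ and $\eta=1/(2k)$, and run $r$ rounds of the first phase. From then on, every nontrivial block has weight at most $\eta$.

We maintain a set of *marked* bridges, initially empty. The areas are the components obtained by deleting them. Extending the cut tree keeps the network connected, so marked lines remain bridges in service and existing areas remain connected. In each round we split every nontrivial area $A$ with $w(A)>1/k$, as follows.

*Splitting an area.* The blocks in $A$ form a tree. Choose a weighted centroid, that is, a block $H$ such that every component of $A-H$ has weight at most $w(A)/2$. Call these components *branches*. If $H$ is a single bus, mark the at most $\Delta$ bridges that join it to the branches.

Otherwise, let $\mu_j$ be the total weight of the branches attached at bus $j$ of $H$, so that $\mu(H)=w(A)-w(H)$. Apply Lemma 13 to obtain $v$ and $Z$. All lines in service at $v$ are now bridges, so there are at most $\Delta$ of them. Mark them all.

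The boundary of $o_H$ is a connected subgraph of $H$. It contains every bus at which a branch is attached, because bridges border the merged face. Delete $v$ and the lines of $Z$ from this subgraph, and call the resulting components *arcs*. By item 2 there are at most $\Delta+3$ arcs. Each arc remains in service and lies in one component of $H-Z$.

Suppose that a current piece of $A$ contains two arcs from different components of $H-Z$. Join them by a simple path in that piece. The path cannot leave $H$, since it would have to return over the same bridge. It therefore uses a line of $Z$, which is a bridge by item 1. Marking this line separates the two arcs and splits no arc. After at most $\Delta+2$ such marks, the arcs in any one piece all lie in a single component of $H-Z$.

We have marked at most $2\Delta+2$ lines. Each resulting piece is $\{v\}$, a branch attached at $v$, or a set of buses of $H$ together with the branches attached to them. In the last case, item 3 bounds the total weight of these branches by $\mu(H)/2$, so the piece has weight at most
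$$
w(H)+\frac{w(A)-w(H)}2\le\frac{w(A)+\eta}{2}.
$$
In all cases, including the one where $H$ is a single bus, every nontrivial piece $A'$ satisfies
$$
w(A')-\eta\le\tfrac12\big(w(A)-\eta\big). \tag{7}
$$

*Balance and price.* By (7), after $r$ rounds every nontrivial area has weight at most $1/k$, since $\eta+2^{-r}\le1/k$. The areas split in one round use different blocks, so Lemma 13 applies to them simultaneously. The two phases together give $|\psi|\le17\tau r$, and Proposition 5 gives (3).

*Number of areas.* A split area has $w(A)>2\eta$, so (7) gives $w(A')<\frac34w(A)$. For each $i\ge0$, the split areas with weight in $\big((4/3)^i/k,\ (4/3)^{i+1}/k\big]$ are therefore pairwise disjoint, and there are fewer than $(3/4)^ik$ of them. In total there are fewer than $4k$ splits and fewer than $8(\Delta+1)k$ marked lines. The number of areas exceeds the number of marked lines by one.

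*Order of switching.* Open the lines in the order in which they joined $T$. Each intermediate set is $\mathcal S(T')$ for a cut tree $T'\subseteq T$, whose potential is the restriction of $\psi$. Proposition 5 therefore gives the same bound after each opening. There are $2r$ rounds, and every operation used above takes polynomial time. ∎

## VII. Limits of Tree Partitioning

### A. The Logarithm Is Necessary

**Theorem 14.** *For every integer $k\ge2$ there are arbitrarily large planar DC networks with maximum degree at most three, unit susceptances, uniform weights and a dispatch with $\tau<2$ that have the following property. Whenever $\mathcal G-\mathcal S$ has a $k$-balanced tree partition, with any number of areas,*
$$
\|f^{\mathcal S}\|_\infty>\log_2k .
$$
*In particular, the price of $\mathcal S$ exceeds $\log_2k-2$.*

*Proof.* Let $h=\lfloor\log_2k\rfloor$. For each binary word $x$ of length at most $h$, create a bus $x^+$ with injection $+1$ and a bus $x^-$ with injection $-1$. For each nonempty word $y$ with parent $y'$, obtained by deleting its last letter, add the lines $(y'^+,y^+)$ and $(y^-,y'^-)$. For each word $x$ of length $h$, add a *middle* line $(x^+,x^-)$. The network consists of two mirror-image binary trees joined at their leaves, so it is planar.

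Send flow $1-2^{-t}$ on the two tree lines of each word of length $t\ge1$, and $2-2^{-h}$ on each middle line. This flow meets the injections. It is constant between consecutive layers of buses, so it comes from angles and is the DC power flow. Its throughput is less than $2$.

Now replace every line by a path of $s$ unit-susceptance lines, where $s\ge1$ is arbitrary, and give the new buses zero injection. The flows are unchanged. The network has $n<5\cdot2^hs$ buses, and every cycle has at least $6s>n/k$ buses. A cycle of $\mathcal G-\mathcal S$ would lie in one area, so $k$-balance forces $\mathcal G-\mathcal S$ to be a spanning tree.

The path in this tree from the positive root to the negative root traverses some subdivided middle line from $x^+$ to $x^-$. Choose a line $e$ on that portion. Let $U$ be the side containing the positive root when $e$ is deleted from the tree. Both $U$ and its complement are connected, and $e$ carries $\sum_{j\in U}p_j$.

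Call a word $y$ *split* if exactly one of $y^+,y^-$ lies in $U$. Suppose that $y$ is split and nonempty, with parent $y'$. The subnetwork formed by $y$ and its extensions is attached to the rest by only two paths, one from $y'^+$ to $y^+$ and one from $y^-$ to $y'^-$. Each of $U$ and its complement contains a bus of this subnetwork and a root, so each contains one of the two paths entirely. Thus $y'^+$ is on the same side as $y^+$, and $y'^-$ is on the same side as $y^-$.

Induction toward the roots shows that all prefixes of a split word are split, and that every split word $y$ has $y^+\in U$. Consequently $\sum_{j\in U}p_j$ equals the number of split words. Since $x$ is split, this number is at least $h+1>\log_2k$. ∎

For $s=1$ the network has $n=2^{h+2}-2$ buses, and the proof shows that every spanning tree has a line carrying more than $\log_2n-1$. Theorem 7 is therefore also optimal up to a constant factor.

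Nor can $\tau$ in Theorem 7 be replaced by the largest line flow. If one generator supplies one load over $N$ parallel paths, each carrying one unit, then every spanning tree has a line carrying $N=\tau$.

### B. The Partition Must Follow the Dispatch

**Proposition 15.** *Consider the $N\times N$ square grid, with $n=N^2$ buses and unit susceptances, under the DC model. Fix any switching set and any tree partition into $K$ areas of at most $n/2$ buses each. There is a dispatch with $\tau\le4$ before switching for which a tie-line carries at least $\sqrt{n/(2K)}$ afterward.*

*Proof.* Removing a centroid area leaves fewer than $K$ components. Each has at most $n/2$ buses, and together they have at least $n/2$. Some tie-line therefore cuts off a set $U$ with $n/(2K)\le|U|\le n/2$.

Take the dispatch whose angles in the original grid are $1$ on $U$ and $0$ elsewhere. Its throughput is at most $4$. Its net injection in $U$ is $|\delta(U)|$, all of which must cross the tie-line after switching.

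It remains to recall why $|\delta(U)|\ge\sqrt{|U|}$. Suppose that $a$ rows and $b$ columns meet both $U$ and its complement, so that $|\delta(U)|\ge a+b$. If $a=N$ or $b=N$, we are done. Otherwise, each remaining row meets each remaining column, so they all lie on one side of the cut. The other side has at least $|U|$ buses and at most $ab$, which gives $a+b\ge2\sqrt{|U|}$. ∎

The same grid shows how pessimistic (2) can be. If the angle at position $(i,j)$ is $i+j$, then every line carries one unit and $\tau\le2$. Every partition as in Proposition 15 then has power flow disruption at least $\sqrt{n/(2K)}-1$. Yet Theorem 6, with $k=2$ and uniform weights, provides such a partition for which both $K$ and the price are bounded by absolute constants.

## VIII. Conclusion

We have shown that the worst-case price of a $k$-balanced tree partition of a planar network is of order $\tau\log k$, provided that the areas are drawn for the dispatch being served. The growth with network size suggested by counting tie-lines comes from fixing the partition in advance. It disappears when the boundaries follow cuts along which the flows cancel. For planar networks with enough spare capacity, this supplies a guarantee for the planning phase on which the localization results of [1] rest.

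Three questions remain open here. The first is whether Theorem 7 holds with a polylogarithmic factor in all graphs, since our proof relies on planar duality. The second is the best constant in (3), on which the practical value of the worst-case bound depends. The third is which conditions on line ratings would allow a guarantee relative to each line's own capacity.
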